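# A sharp condition for the Bahadur representation of $Q_n$ projection–pursuit estimators of common principal components under normal scale mixtures in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bahadur representations known for projection–pursuit estimators of common principal components require a fixed dimension and a smooth sample index. We study the estimators based on the non–smooth scale $Q_n$ when the dimension and the scatter matrices change with the total sample size $N$. The populations are normal scale mixtures satisfying two moment conditions, the leading directions are uniformly identified, and the sum $T$ of the eigenvalues is $o(N)$ when the leading ones are of order one. We show that the estimated directions converge at rate $(T/N)^{1/2}$. They admit the Bahadur representation, with a remainder of smaller order in norm, if and only if the eigenvalues ranked beyond $\gamma N$ sum to $o(T)$ for every $\gamma>0$. In spiked models of dimension $p$ with non–negligible noise, this means $p=o(N)$. For smooth $M$–scales with known location, no such condition is needed.

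*Some key words:* Bahadur representation; Common principal components; Growing dimension; Projection–pursuit; $Q_n$ scale; Robust estimation.

## 1 Introduction

The common principal components (CPC) model of Flury (1984) describes $k$ populations whose scatter matrices share their eigenvectors,
$$\Sigma_i=\sum_{l}\lambda_{il}\,\beta_l\beta_l^{\mathrm T},\qquad 1\le i\le k. \tag{1.1}$$
The directions $\beta_l$ can be estimated robustly by maximizing, one direction at a time, an index built from robust scales of the projected samples. The idea is due to Li and Chen (1985) for one population. Boente, Pires and Rodrigues (2006) introduced the general CPC version considered here.

Cui, He and Ng (2003) obtained a Bahadur representation for $k=1$, and Boente, Molina and Sued (2010, Theorem 3.2) extended it to several populations. In both papers the dimension is fixed and the gradient of the sample index must have a uniform linear expansion. This excludes the scale $Q_n$ of Rousseeuw and Croux (1993), a standard choice for these estimators (Croux and Ruiz–Gazen, 2005). The gradient of $Q_n$ with respect to the direction is a difference of two observations, and it does not converge. For functional data, Bali, Boente, Tyler and Wang (2011) proved consistency.

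Non–smooth criteria built from pairs of observations have been studied in regression. Sherman (1993, 1994) treated fixed dimension. Fan, Han, Li and Zhou (2020) obtained the rate $(p/n)^{1/2}$ for maximizers of $U$–processes when $p=o(n)$. Their bound on the Bahadur remainder is of smaller order than this rate only if $p^3=o(n)$.

This paper determines, for normal scale mixtures with uniformly identified leading directions and effective dimension $o(N)$, exactly when the $Q_n$ estimators have the Bahadur representation. The answer depends on the eigenvalues ranked beyond a small multiple of $N$. If they carry a fixed share of the trace, a small change of direction can impose a fine periodic pattern on the projected sample and so increase $Q_n$. The rate of convergence survives, but the representation does not.

Several ideas in the proofs come from earlier work. We use Gordon's (1985) inequality in the min–max form of Thrampoulidis, Oymak and Hassibi (2015). Montanari and Zhou (2022), following Bickel, Kur and Nadler (2018), described the projections of a Gaussian sample by Wasserstein and entropy bounds. We need bounds of this kind at the much finer scale $T/N$. The necessity proof uses Gaussian conditioning, as in Bayati and Montanari (2011).

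Section 2 introduces the estimators and the assumptions, and Section 3 states the results. All proofs are in the Appendix.

## 2 The estimators: notation and assumptions

We observe $k$ independent samples $x_{ij}$, $1\le j\le n_i$, in $\mathbb R^p$, or in a separable Hilbert space if $p=\infty$. Put $N=\sum_in_i$ and $\tau_i=n_i/N$. The integer $k$ and the number $q$ of estimated directions are fixed. The dimension, the orthonormal basis $(\beta_l)$, the eigenvalues and the locations may depend on $N$. The letters $c,C$ denote positive constants that do not.

Fix $\alpha\in(0,1)$. For $y\in\mathbb R^n$, let $Q(y)$ be the order statistic of rank $\alpha\binom n2+O(n)$ of the distances $|y_j-y_l|$, $j<l$. Up to a constant factor, $Q_n$ is the case $\alpha=1/4$. Given a score function $f$, define
$$\widehat s_i(a)=Q(\langle a,x_{i1}\rangle,\dots,\langle a,x_{in_i}\rangle),\qquad \rho_N(a)=\sum_i\tau_if(\widehat s_i^{\,2}(a)),\qquad \rho(a)=\sum_i\tau_if(\langle a,\Sigma_ia\rangle).$$
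The estimators are
$$\widehat\beta_m\in\operatorname{argmax}\{\rho_N(a):\|a\|=1,\ a\perp\widehat\beta_1,\dots,\widehat\beta_{m-1}\},\qquad \widehat\lambda_{im}=\widehat s_i^{\,2}(\widehat\beta_m),$$
with signs chosen so that $\langle\widehat\beta_m,\beta_m\rangle\ge0$. Maximizers exist also when $p=\infty$, because $\widehat s_i$ is homogeneous and depends only on the projection of $a$ on the span of the data. Any measurable choice is allowed.

We use the following assumptions.

**A1.** $\tau_i\ge c$, and $x_{ij}=\mu_i+R_{ij}\sum_l\lambda_{il}^{1/2}z_{ijl}\beta_l$, where all the $R_{ij}$ and $z_{ijl}$ are independent and the $z_{ijl}$ are standard normal. The $R_{ij}$ are copies of a variable $R_i>0$ whose law does not depend on $N$, and $\mathrm ER_i^{\nu}+\mathrm ER_i^{-2}<\infty$ for some $\nu>2$.

**A2.** $f$ is continuously differentiable on $(0,\infty)$ with $f'>0$. We set $f(0)=f(0+)\ge-\infty$.

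**A3.** $\lambda_{il}\le C$ for all $i,l$. For $m\le q$ we have $\lambda_{im}\ge c$, and
$$\rho(\beta_m)-\rho(a)\ge c\,(1-\langle a,\beta_m\rangle^2)$$
for every unit vector $a\perp\beta_1,\dots,\beta_{m-1}$.

**A4.** $T=\sum_i\operatorname{tr}\Sigma_i$ satisfies $\varepsilon:=T/N\to0$.

Let $\lambda_{i(1)}\ge\lambda_{i(2)}\ge\cdots$ be the ordered eigenvalues of $\Sigma_i$. The condition that decides the problem is

**D.** For every $\gamma>0$, $\ \sum_i\sum_{l>\gamma N}\lambda_{i(l)}=o(T)$.

Let $F_i$ be the distribution function of $R_{ij}z_{ij1}$. Let $K_i$ be that of the distance between two independent copies of this variable. We normalize $R_i$ so that $K_i(1)=\alpha$, which fixes the scale of $\Sigma_i$. With $\kappa_i=K_i'(1)>0$, the influence function of $Q$ is
$$\psi_i(y)=2\{\alpha-F_i(y+1)+F_i(y-1)\}/\kappa_i .$$
For $m\le q$, put $y_{ijm}=R_{ij}z_{ijm}$ and $g_{ml}=\sum_i\tau_if'(\lambda_{im})(\lambda_{im}-\lambda_{il})$. Letting $a\to\beta_m$ in the plane of $\beta_m$ and $\beta_l$ in **A3** shows that $g_{ml}\ge c$ for $l>m$. For such $l$ define
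$$\xi_{ml}=\frac1{Ng_{ml}}\sum_{i,j}f'(\lambda_{im})\lambda_{im}^{1/2}\psi_i'(y_{ijm})\langle x_{ij}-\mu_i,\beta_l\rangle,\qquad 
\xi_m=\sum_{l>m}\xi_{ml}\beta_l-\sum_{l<m}\xi_{lm}\beta_l .$$
The variance of $\xi_{ml}$ is $\varsigma_{ml}/N$, where
$$\varsigma_{ml}=g_{ml}^{-2}\sum_i\tau_if'(\lambda_{im})^2\lambda_{im}\lambda_{il}v_i,\qquad v_i=\mathrm E\{R_{ij}^2\psi_i'(y_{ij1})^2\}>0.$$

**Remark 2.1.** Assumption **A1** covers normal and scale–contaminated normal laws, and Student laws with more than two degrees of freedom. Assumption **A3** is a uniform version of the usual uniqueness and non–singularity conditions. It holds if the eigenvalues are bounded and $\lambda_{im}-\lambda_{il}\ge c$ for all $i$, $m\le q$ and $l>m$, with $p>q$. Since the leading eigenvalues are of order one, $T$ is an effective dimension.

## 3 Main results

### 3.1 Rate of convergence and Bahadur representation

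The first theorem does not require **D**.

**Theorem 3.1.** *Under **A1** to **A4**, for $m\le q$ and $i\le k$,*
$$\|\widehat\beta_m-\beta_m\|=O_p\{(T/N)^{1/2}\},$$
$$\widehat\lambda_{im}-\lambda_{im}=\frac{2\lambda_{im}}{n_i}\sum_j\psi_i(y_{ijm})+O_p(T/N)+o_p(N^{-1/2}).$$

The main result characterizes the designs in which the directions are asymptotically linear.

**Theorem 3.2.** *Under **A1** to **A4**, the following statements are equivalent.*

*(a) Condition **D** holds.*

*(b) For every $m\le q$,*
$$\|\widehat\beta_m-\beta_m-\xi_m\|=o_p\{(T/N)^{1/2}\}. \tag{3.1}$$

*(c) Relation (3.1) holds for $m=1$.*

**Remark 3.1.** The term $\xi_m$ has the form found in Section 3.2 of Boente, Molina and Sued (2010). If the populations do not depend on $N$, then **D** is automatic and the remainder is their $o_p(N^{-1/2})$. Theorem 3.2 dispenses with a fixed dimension, a smooth index, known locations, a common radial law and convergence of the $\tau_i$. On the other hand, their abstract theorem allows populations that are not normal scale mixtures, and ours does not. When $T\to\infty$, (3.1) is a statement in norm and does not by itself give the limit law of a single coordinate.

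### 3.2 Consequences and comparison with smooth scales

**Corollary 3.1.** *Assume **A1** to **A4**.*

*(i) If $T\to\infty$ and **D** holds, then $N\|\widehat\beta_m-\beta_m\|^2/\sum_{l>m}\varsigma_{ml}\to1$ in probability for $m\le q$.*

*(ii) Suppose that $p<\infty$, that $\max_{l>q}\lambda_{il}\le C\min_{l>q}\lambda_{il}$ for each $i$, and that $\sum_i\sum_{l>q}\lambda_{il}\ge c$. Then (3.1) holds for all $m\le q$ if and only if $p=o(N)$.*

For example, take one normal population with eigenvalues $1,1/p,\dots,1/p$, where $p\ge2$. The first direction is root–$N$ consistent whatever the size of $p$, but it satisfies (3.1) only when $p=o(N)$.

This obstruction comes from the lack of smoothness. Let $\chi$ be even, twice continuously differentiable, compactly supported and non–increasing on $[0,\infty)$, with $\chi(0)=1$. Consider the $M$–scale
$$Q(y)=\inf\Big\{t>0:\ n^{-1}\sum_j\chi(y_j/t)>\alpha\Big\}. \tag{3.2}$$
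The bisquare scale is an example. For this scale put $K_i(t)=\mathrm E\chi(y_{ij1}/t)$, normalize again so that $K_i(1)=\alpha$, and set $\kappa_i=K_i'(1)$ and $\psi_i=(\alpha-\chi)/\kappa_i$.

**Theorem 3.3.** *Let the $\mu_i$ be known, and let $\widehat s_i(a)$ be the scale (3.2) of the values $\langle a,x_{ij}-\mu_i\rangle$. Under **A1** to **A4**, the conclusions of Theorem 3.1 and (3.1) hold for all $m\le q$, whether or not **D** holds.*

## A Appendix

Most of the work concerns one sample and one $m\le q$. We then drop the index $i$, write $n=n_i$, and let $\Gamma$ be the restriction of $\Sigma_i/\lambda_{im}$ to $\beta_m^\perp$. Thus
$$\|\Gamma\|\le C,\qquad \operatorname{tr}\Gamma\le Cn\varepsilon,\qquad n\varepsilon\ge c,\qquad\varepsilon\to0 .$$
By **A1**, $F'$ and $F''$ are bounded and continuous, so $\psi'$ is bounded and Lipschitz.

Products and functions of vectors in $\mathbb R^n$ are taken coordinatewise. We write $\mathbb P_ny=n^{-1}\sum_jy_j$ and $|y|_s=(\mathbb P_n|y|^s)^{1/s}$, and $\operatorname{dist}_s$ is the corresponding distance. The number $r\in(1,2)$ is defined by $1/r=1/2+1/\nu$. Stochastic orders are uniform over the indicated ranges.

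For $u\perp\beta_m$, the centered projections on $\beta_m+u$, divided by $\lambda_{im}^{1/2}$, form the vector
$$Y(u)=R(Z+Wu).$$
Here $Z$ is standard normal in $\mathbb R^n$, the rows of $W$ are independent $N(0,\Gamma)$, and $R,Z,W$ are independent. Put $Y=Y(0)$, $t_0=Q(Y)$, $\sigma(u)=\|\Gamma^{1/2}u\|$, and
$$\ell(v)=\mathbb P_n\{\psi'(Y)Rv\},\qquad t(u,v)=t_0+\tfrac12\sigma(u)^2+\ell(v),$$
$$t(u)=t(u,Wu),\qquad \operatorname{rem}(u)=Q(Y(u))-t(u).$$
A second moment calculation gives $\ell(Wu)=O_p(\varepsilon^{1/2}\|u\|)$.

Let $U(y,t)=n^{-2}\#\{(j,l):|y_j-y_l|\le t\}$. There is $\alpha_n=\alpha+O(1/n)$ such that $Q(y)\le t$ if and only if $U(y,t)\ge\alpha_n$, and $U(Y,t_0)=\alpha_n$ almost surely. Finally, $H$ denotes a further independent standard normal vector in $\mathbb R^n$.

### A.1 Proof of Theorem 3.1

The first lemma replaces $W$ by a single vector and an arbitrary small perturbation.

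**Lemma A.1.** *Let $\Phi(u,v)$ be continuous for $u$ in a ball centered at zero and $v\in\mathbb R^n$. It may depend on $(R,Z)$. For all $A>0$ and real $\eta$,*
$$P\Big\{\sup_u\Phi(u,Wu)>\eta\Big\}\le2P\Big\{\sup_u\ \sup_{|e|_2\le A\varepsilon^{1/2}\|u\|}\Phi(u,\sigma(u)H+e)>\eta\Big\}+\frac C{A^2}.$$

*Proof.* Condition on $(R,Z)$. By monotone approximation, it suffices to bound the probability that $v=Wu$ for some $(u,v)$ in a finite–dimensional compact subset $\mathcal C$ of $\{\Phi>\eta\}$.

Let $H_0\sim N(0,1)$ and $\zeta\sim N(0,\Gamma)$ be independent of the other variables. For $(u,v)\in\mathcal C$ and unit $x\in\mathbb R^n$, set
$$X=\langle x,Wu-v\rangle+H_0\sigma(u),\qquad X'=\langle x,\sigma(u)H-v\rangle-\langle\zeta,u\rangle .$$
The covariance of $X$ minus that of $X'$ is
$$(1-\langle x,x'\rangle)\{\sigma(u)\sigma(u')-\langle u,\Gamma u'\rangle\}.$$
Gordon's (1985) inequality applies to Gaussian processes with equal means for which this difference is non–negative and vanishes when $(u,v)=(u',v')$. It states that
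$$P(\min_{\mathcal C}\max_xX\le0)\le P(\min_{\mathcal C}\max_xX'\le0).$$
The event on the left occurs if $H_0\le0$ and $v=Wu$ somewhere in $\mathcal C$. The event on the right implies $\|v-\sigma(u)H\|\le\|\zeta\|\|u\|$ somewhere in $\mathcal C$. Finally, $P(\|\zeta\|^2>A^2n\varepsilon)\le C/A^2$. $\square$

Put $b_0=4\sup F'$, and let $\mathcal S$ be the set of $y\in\mathbb R^n$ whose coordinates are at least $1/(4b_0n)$ apart.

**Lemma A.2.** *If $y$ has i.i.d. coordinates with density at most $b_0$, then $P\{\operatorname{dist}_2(y,\mathcal S)>C/n\}\le Cn^{-2}$.*

*Proof.* By the exponential representation of uniform order statistics, $y_{(j+1)}-y_{(j)}\ge X_j/(2b_0n)$ outside an event of exponentially small probability. Here the $X_j$ are independent standard exponentials. The vector with coordinates
$$y^*_j=\max_{l\le j}\{y_{(l)}+(j-l)/(4b_0n)\}$$
belongs to $\mathcal S$, and
$$(2b_0n)^2(y_j^*-y_{(j)})^2\le\sum_{1\le h<j}B_{jh},\qquad B_{jh}=\Big\{\sum_{l=j-h}^{j-1}(\tfrac12-X_l)\Big\}_+^2 .$$
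We have $B_{jh}\le h^2$ and $P(B_{jh}>0)\le e^{-ch}$. Hence $n^{-1}\sum_{j,h}B_{jh}$ has bounded mean.

For each $h$, the $B_{jh}$ split into $h$ classes of independent variables. The Marcinkiewicz–Zygmund inequality bounds the $L^4$ norm of the centered sum by $Cn^{-1/2}\sum_hh^3e^{-ch/4}$. Markov's inequality finishes the proof. $\square$

**Lemma A.3.** *Let $y^*\in\mathcal S$, $d\in[0,\infty)^n$, $t\in\mathbb R$ and $B\subset\{1,\dots,n\}$. The number of pairs $(j,l)$ meeting $B$ for which*
$$\big||y_j^*-y_l^*|-t\big|\le d_j+d_l$$
*is at most $Cn^2(|d|_1+1/n)$. If $|d|_r\le A\varepsilon$ and $\#B\le\theta n$ with $0<\theta\le1$, it is at most $C(1+A^r)\theta^{1-1/r}\varepsilon n^2$.*

*Proof.* Charge each pair to an index with the larger value of $d$. By separation, $j$ is charged at most $C(nd_j+1)$ times. This gives the first bound.

For the second, put $\varrho=\theta^{-1/r}$ and replace $d$ by $d'=\max(d,\varrho\varepsilon)$. Each pair can now be charged to an index in $B'=B\cup\{j:d_j>\varrho\varepsilon\}$. Since $nd_j'\ge c$, the total is at most
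$$Cn\sum_{j\in B'}d_j'\le Cn^2(\theta\varrho+A^r\varrho^{1-r})\varepsilon.\qquad\square$$

For $0\le\sigma\le1$, let $y_\sigma=R(Z+\sigma H)$ and $s_\sigma=(1+\sigma^2)^{1/2}$. The coordinates of $y_\sigma$ have distribution function $F_\sigma=F(\cdot/s_\sigma)$. Let $\mu_\sigma$ be their empirical measure, and put
$$D(\sigma,t)=\iint1\{|x-x'|\le t\}\,d(\mu_\sigma-F_\sigma)(x)\,d(\mu_\sigma-F_\sigma)(x').$$

**Lemma A.4.** *We have $\sup_\sigma\operatorname{dist}_2(y_\sigma,\mathcal S)=O_p(1/n)$, $\ \sup_{\sigma,t}|D(\sigma,t)|=O_p(1/n)$, and $t_0-1=\mathbb P_n\psi(Y)+o_p(n^{-1/2})$. If $\delta_n\to0$, then for $\sigma\le\delta_n$ and $|t-t_0|\le\delta_n$,*
$$U(y_\sigma,t)=\alpha_n+\kappa\{t-t_0-\tfrac12\sigma^2-\sigma\ell(H)\}+o_p(n^{-1}+\sigma^2+|t-t_0|). \tag{A.1}$$

*Proof.* For the first claim, apply Lemma A.2 on a grid of mesh $1/n$ and use $|y_\sigma-y_{\sigma'}|_2=|\sigma-\sigma'|\,|RH|_2$.

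We use the following results of Sherman (1994, Lemma 6 and Corollaries 4 and 8). The degenerate parts of a bounded Euclidean class of kernels of order two define a $U$–process that is uniformly $O_p(1/n)$. Its increments are $o_p(1/n)$ over shrinking neighborhoods of a parameter at which the kernel is $L^1$–continuous.

Our kernels are indicators of intersections of two sets defined by inequalities linear in $(\sigma,t)$, so they form a Euclidean class. The diagonal terms in $D$ contribute $O(1/n)$, and their increments near $(0,1)$ are $o_p(1/n)$. Hence $D=O_p(1/n)$, and $D(\sigma,t)-D(0,1)=o_p(1/n)$ as $(\sigma,t)\to(0,1)$.

Let $\pi(y,t)=F(y+t)-F(y-t)$ and $G(\sigma,t)=\mathbb P_n\pi(y_\sigma/s_\sigma,t)-K(t)$. Then
$$U(y_\sigma,t)=K(t/s_\sigma)+2G(\sigma,t/s_\sigma)+D(\sigma,t). \tag{A.2}$$
The derivatives $\partial_tG$ and $\partial_\sigma^2G$ are averages of centered continuous functions with the integrable envelope $C\{1+R^2(Z^2+H^2)\}$. They are therefore $o_p(1)$ uniformly on compact sets. Taking $\sigma=0$ in (A.2) gives first $t_0\to1$ and then the expansion of $t_0$. Moreover,
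$$G(\sigma,t/s_\sigma)-G(0,t_0)=\sigma\,\mathbb P_n\{\partial_y\pi(Y,t_0)RH\}+o_p(\sigma^2+|t-t_0|).$$
Replacing $t_0$ by $1$ in the average changes it by $o_p(n^{-1/2})$, as its variance given $(R,Z)$ shows. Also $2\partial_y\pi(y,1)=-\kappa\psi'(y)$. Subtracting $U(Y,t_0)=\alpha_n$ from (A.2) now yields (A.1). $\square$

**Lemma A.5.** *(i) $\sup_{\|a\|\le1}|\widehat s_i(a)-\langle a,\Sigma_ia\rangle^{1/2}|=o_p(1)$.*

*(ii) For every $\delta_n\to0$ and $\eta>0$, $\ \sup_{\|u\|\le\delta_n}\{|\operatorname{rem}(u)|-\eta\|u\|^2\}=O_p(\varepsilon)$.*

*Proof.* (i) By Lemma A.1, with $\Sigma_i$ in place of $\Gamma$, it suffices to show that $Q(\sigma RH+d)=\sigma+o_p(1)$ for $\sigma\le C$ and $|d|_1=o_p(1)$. If $|d|_1\le\theta^2$, at most $\theta n$ coordinates of $d$ exceed $\theta$ in absolute value. Hence
$$U(y,t-2\theta)-2\theta\le U(y+d,t)\le U(y,t+2\theta)+2\theta .$$
The claim follows because $U(RH,\cdot)$ converges uniformly to the continuous, strictly increasing function $K$.

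(ii) By Lemma A.1 we may replace $Wu$ by $v=\sigma H+e$, where $\sigma=\sigma(u)$ and $|e|_2\le A\varepsilon^{1/2}\|u\|$. Then $|Re|_1$ and $\ell(e)$ are $O_p(\varepsilon^{1/2}\|u\|)$, and $t(u,v)-t_0=O_p(\varepsilon+\|u\|^2)$.

Apply the first bound of Lemma A.3 with $d=|y_\sigma-y^*|+|Re|$, where $y^*\in\mathcal S$ is nearest to $y_\sigma$. Together with Lemma A.4 it gives, for $t-t_0$ tending to zero,
$$U(y_\sigma+Re,t)=\alpha_n+\kappa\{t-t(u,v)\}+O_p(\varepsilon+\varepsilon^{1/2}\|u\|)+o_p(\|u\|^2+|t-t_0|).$$
Evaluate this at $t=t(u,v)\pm(\eta\|u\|^2+M\varepsilon)$. For large $M$, the two values lie on opposite sides of $\alpha_n$ for all $u,e$, with probability as close to one as we wish. $\square$

*Proof of Theorem 3.1.* We now use all the samples and write $\operatorname{rem}_i$ for the remainder in sample $i$. Let $\Omega_m$ be the diagonal operator on $\beta_m^\perp$ with entries $g_{ml}$. Let $\Delta_m$ be the projection on $\beta_m^\perp$ of
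$$N^{-1}\sum_{i,j}f'(\lambda_{im})\lambda_{im}^{1/2}\psi_i'(y_{ijm})(x_{ij}-\mu_i).$$
Then $\|\Omega_m\|\le C$ and $\|\Delta_m\|=O_p(\varepsilon^{1/2})$.

Put $a(u)=(\beta_m+u)/\|\beta_m+u\|$ and $J(u)=\rho_N(a(u))-\rho_N(\beta_m)$. By homogeneity,
$$\widehat s_i^{\,2}(a(u))=\lambda_{im}\{t(u)+\operatorname{rem}_i(u)\}^2/(1+\|u\|^2). \tag{A.3}$$
Lemma A.5 and the mean value theorem give, for $\|u\|\le\delta_N\to0$,
$$J(u)=2\langle\Delta_m,u\rangle-\langle u,\Omega_mu\rangle+\sum_iw_i\operatorname{rem}_i(u)+o_p(\varepsilon+\|u\|^2), \tag{A.4}$$
where the weights $w_i=2\tau_if'(\lambda_{im})\lambda_{im}$ lie between two positive constants.

We argue by induction, assuming the stated rate for $l<m$. Some feasible unit vector is within $o_p(1)$ of $\beta_m$, so Lemma A.5(i) gives $\rho_N(\widehat\beta_m)\ge\rho(\beta_m)-o_p(1)$. The terms of $\rho_N$ are bounded above. Thus, with probability tending to one, each $\widehat s_i^{\,2}(\widehat\beta_m)$ stays in a fixed compact set on which $f$ is finite and continuous.

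Let $a'$ be the normalized projection of $\widehat\beta_m$ on the orthogonal complement of $\beta_1,\dots,\beta_{m-1}$. Then $a'=\widehat\beta_m+o_p(1)$, and so $\rho(a')\ge\rho(\beta_m)-o_p(1)$. By **A3**, $\widehat\beta_m=a(\widehat u)$ with $\widehat u=o_p(1)$.

Split $u=u_1+u_2$ along the spans of $(\beta_l)_{l<m}$ and $(\beta_l)_{l>m}$. The matrix $(\langle\widehat\beta_l,\beta_{l'}\rangle)_{l,l'<m}$ is $I+O_p(\varepsilon^{1/2})$. Hence the orthogonality constraints leave $u_2$ free and determine
$$u_1=-\sum_{l<m}\langle\widehat\beta_l,\beta_m\rangle\beta_l+O_p(\varepsilon+\varepsilon^{1/2}\|u_2\|). \tag{A.5}$$
Put $u_2^\circ=\sum_{l>m}\xi_{ml}\beta_l=O_p(\varepsilon^{1/2})$. For feasible $u$, completing the square in (A.4) gives
$$J(u)=J_0-\langle u_2-u_2^\circ,\Omega_m(u_2-u_2^\circ)\rangle+\sum_iw_i\operatorname{rem}_i(u)+o_p(\varepsilon+\|u_2\|^2), \tag{A.6}$$
with $J_0$ independent of $u$.

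Compare $\widehat u_2$ with $u_2^\circ$, using $g_{ml}\ge c$ for $l>m$ and Lemma A.5(ii) with small $\eta$. This gives $\|\widehat u\|^2=O_p(\varepsilon)$. Finally, (A.3) yields $\widehat\lambda_{im}=\lambda_{im}t_0^2+O_p(\varepsilon)$, and Lemma A.4 expands $t_0$. $\square$

### A.2 Proof of Theorem 3.2: sufficiency

We split $U$ into a smooth part and a local part. Let $w$ be an even, continuously differentiable density supported on $[-1,1]$. For $L\ge1$, put
$$U_L(y,t)=\int U(y,t+L\varepsilon x)w(x)\,dx,\qquad V_L=U-U_L .$$
Then
$$V_L(y,t)=n^{-2}\sum_{j,l}\phi_L\Big(\frac{|y_j-y_l|-t}\varepsilon\Big),\qquad \phi_L(z)=1\{z\le0\}-\int1\{z\le Lx\}w(x)\,dx .$$
The function $\phi_L$ is odd away from zero, has bounded variation, and vanishes outside $[-L,L]$. The next lemma controls the smooth part and does not use **D**.

**Lemma A.6.** *Fix $M$ and let $u$ range over $\|u\|\le M\varepsilon^{1/2}$. Then $\sup_u\operatorname{dist}_r(Y(u),\mathcal S)=O_p(\varepsilon)$. Moreover, for each $\eta>0$,*
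$$\lim_{L\to\infty}\limsup_{n}P\Big\{\sup_{u,\ |t-t_0|\le M\varepsilon}\big|U_L(Y(u),t)-\alpha_n-\kappa\{t-t(u)\}\big|>\eta\varepsilon\Big\}=0 .$$

*Proof.* By Lemma A.1, replace $Y(u)$ by $y_\sigma+d$, where $d=Re$ and $|e|_2\le AM\varepsilon$. Hölder's inequality gives $|d|_r\le|R|_\nu|e|_2=O_p(\varepsilon)$. The first claim follows from Lemma A.4.

In the rest of the proof, the $O_p(1)$ factors do not depend on $L$ or on the truncation level $\varrho\ge1$. Put $d^0=d\,1\{|d|\le\varrho\varepsilon\}$. The vectors $d$ and $d^0$ differ in $O_p(1)\varrho^{-r}n$ coordinates. Apply the second bound of Lemma A.3 to these coordinates, with the vector $|d|+|y_\sigma-y^*|$. We obtain
$$\sup_t|U(y_\sigma+d,t)-U(y_\sigma+d^0,t)|+|d-d^0|_1=O_p(1)\varrho^{1-r}\varepsilon. \tag{A.7}$$

Put $h=L\varepsilon$ and $w_h=w(\cdot/h)/h$. The kernel of $U_L(\cdot,t)$ is $\Theta(x-x')$, where $\Theta$ is even and $\Theta'(z)=w_h(z+t)-w_h(z-t)$. Let $\mathcal B$ be the corresponding bilinear form on signed measures. Let $\Lambda$ be the distribution function of the empirical measure of $y_\sigma+d^0$ minus that of $y_\sigma$. Then
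$$U_L(y_\sigma+d^0,t)-U_L(y_\sigma,t)=2\mathcal B(d\Lambda,F_\sigma)+2\mathcal B(d\Lambda,\mu_\sigma-F_\sigma)+\mathcal B(d\Lambda,d\Lambda).$$

The derivative of $\Theta*F'_\sigma$ tends uniformly to the Lipschitz function $-\kappa\psi'/2$, and $|y_\sigma-Y|_1=o_p(1)$. So the first term equals $-\kappa\mathbb P_n\{\psi'(Y)d^0\}+o_p(\varepsilon)$.

Since $|\Lambda(x)|\le\mu_\sigma[x-\varrho\varepsilon,x+\varrho\varepsilon]$, formula (A.2) gives
$$\|\Lambda\|_{L^2}^2\le2\varrho\varepsilon\,U(y_\sigma,2\varrho\varepsilon)=O_p(1)\varrho^2\varepsilon^2 .$$
Also,
$$\|w_h*(\mu_\sigma-F_\sigma)\|_{L^2}^2=-\int_0^\infty(w_h*w_h)'(x)D(\sigma,x)\,dx=\frac{O_p(1)}{nh}=\frac{O_p(1)}L .$$
Integration by parts and the Cauchy–Schwarz inequality bound the second term by $O_p(1)\varrho L^{-1/2}\varepsilon$. They bound the third by $\|\Theta''\|_{L^1}\|\Lambda\|_{L^2}^2=O_p(1)\varrho^2L^{-1}\varepsilon$.

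Combine these estimates with (A.7) and with (A.1) averaged against $w$. The total error is
$$O_p(1)(\varrho^{1-r}+\varrho L^{-1/2}+\varrho^2L^{-1})\varepsilon+o_p(\varepsilon).$$
Take $\varrho=L^{1/4}$. $\square$

The local part obeys a law of large numbers over very large families.

**Lemma A.7.** *Let $\mathcal Y_n$ be a family of $e^{o(n)}$ random vectors, each having i.i.d. coordinates with density at most $b_0$. Fix $A$ and $L$, and let $\theta_n\to0$. Then*
$$\sup|V_L(y,t)-\mathrm EV_L(y^0,t)|=o_p(\varepsilon).$$
*The supremum is over $t\in[1/2,2]$, $y^0\in\mathcal Y_n$, and all $y$ with $\operatorname{dist}_r(y,\mathcal S)\le A\varepsilon$ and $|y-y^0|_1\le\theta_n\varepsilon$. The convergence is uniform over families with a given bound on their size.*

*Proof.* Fix a small $\theta>0$. Let $\phi^+(z)$ and $\phi^-(z)$ be the supremum and infimum of $\phi_L$ on $[z-3\theta,z+3\theta]$, and let $V^\pm$ be the corresponding statistics. Then $\int(\phi^+-\phi^-)\le C\theta$. Hence $|\mathrm EV^\pm(y^0,t')-\mathrm EV_L(y^0,t)|\le C\theta\varepsilon$ whenever $|t-t'|\le\theta\varepsilon$. The variance formula for $U$–statistics gives
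$$\operatorname{Var}V^\pm(y^0,t')\le C(\varepsilon^2/n+\varepsilon/n^2)=o(\varepsilon^2).$$
By Lemma A.2, for large $n$ the vector $y^0$ lies with probability at least $1/2$ in
$$\mathcal A=\{z:\operatorname{dist}_r(z,\mathcal S)\le C\varepsilon,\ \ |V^\pm(z,t')-\mathrm EV^\pm(y^0,t')|\le\theta\varepsilon\}.$$

By the bounded differences inequality (McDiarmid, 1989), the Hamming distance from $y^0$ to $\mathcal A$ exceeds $\theta n$ with probability at most $2e^{-\theta^2n/2}$. A union bound shows that, with probability tending to one, this happens for no $y^0\in\mathcal Y_n$ and no $t'$ in a grid of mesh $\theta\varepsilon$.

On that event, take $y,t,y^0$ as in the statement, with $\theta_n\le\theta^2$, and let $t'$ be the grid point nearest to $t$. There is $z\in\mathcal A$ with $|y_j-z_j|\le\theta\varepsilon$ outside a set $B$ of at most $2\theta n$ indices. For pairs avoiding $B$, the summand of $V_L(y,t)$ lies between those of $V^-(z,t')$ and $V^+(z,t')$.

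Both $y$ and $z$ are within $O(\varepsilon)$ of $\mathcal S$ in $|\cdot|_r$. By Lemma A.3, pairs meeting $B$ contribute at most $C\theta^{1-1/r}\varepsilon$ to each of the three statistics, with $C$ depending on $A$ and $L$. Let $\theta\to0$. $\square$

**Lemma A.8.** *Suppose either that $\delta_n=O(\varepsilon^{1/2})$ and **D** holds, or that $0<\delta_n=o(\varepsilon^{1/2})$. Then the ball $\|u\|\le\delta_n$ contains a deterministic set $\mathcal N$ of $e^{o(n)}$ points such that*
$$\sup_{\|u\|\le\delta_n}\ \min_{u_0\in\mathcal N}|W(u-u_0)|_2=o_p(\varepsilon).$$

*Proof.* Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$, padded with zeros. There are positive integers $d=o(n)$ such that
$$\delta_n^2\Big(\gamma_{d+1}+n^{-1}\sum_{l>d}\gamma_l\Big)=o(\varepsilon^2). \tag{A.8}$$
Under **D**, let $d/n\to0$ so slowly that $\sum_{l>d/2}\gamma_l=o(d\varepsilon)$. In the second case, take $d=\lceil n\delta_n\varepsilon^{-1/2}\rceil$ and use $\gamma_{d+1}\le Cn\varepsilon/d$.

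By Chevet's inequality (Vershynin, 2018, Section 8.7), the expected norm of $W$ restricted to the coordinates $l>d$ is at most
$$C\Big\{(n\gamma_{d+1})^{1/2}+\Big(\sum_{l>d}\gamma_l\Big)^{1/2}\Big\}.$$
By (A.8), these coordinates contribute $o_p(\varepsilon)$.

In the first $d$ coordinates, $\Gamma^{1/2}u$ ranges over an ellipsoid with semi–axes $\delta_n\gamma_l^{1/2}$. Take a maximal $\theta\varepsilon$–separated subset, with $\theta=(d/n)^{1/2}$. By comparison of volumes and concavity, the logarithm of its size is at most
$$\sum_{l\le d}\log\Big\{3\max\Big(1,\frac{\delta_n\gamma_l^{1/2}}{\theta\varepsilon}\Big)\Big\}\le\frac d2\log\Big\{9+\frac{9\delta_n^2\operatorname{tr}\Gamma}{d\theta^2\varepsilon^2}\Big\}\le d\log\frac{Cn}d=o(n).$$
A standard normal $n\times d$ matrix has norm $O_p(n^{1/2})$, so these coordinates contribute $O_p(\theta\varepsilon)=o_p(\varepsilon)$. $\square$

*Proof that (a) implies (b).* Let $\|u\|\le M\varepsilon^{1/2}$. By Lemma A.8 and the Cauchy–Schwarz inequality, $Y(u)$ is within $o_p(\varepsilon)$ in $|\cdot|_1$ of a member of $\{Y(u_0):u_0\in\mathcal N\}$. Each member has i.i.d. coordinates whose density tends uniformly to $F'$. The density of the distance between two coordinates therefore tends uniformly to $K'$. As $\int\phi_L=0$, we get $\mathrm EV_L(Y(u_0),t)=o(\varepsilon)$.

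Lemmas A.6 and A.7 show that $V_L(Y(u),t)=o_p(\varepsilon)$ for each fixed $L$. Letting $L\to\infty$ in Lemma A.6,
$$U(Y(u),t)=\alpha_n+\kappa\{t-t(u)\}+o_p(\varepsilon)\qquad\text{for }t-t_0=O_p(\varepsilon).$$
Taking $t=t(u)\pm\eta\varepsilon$ gives $\operatorname{rem}(u)=o_p(\varepsilon)$, uniformly in $u$.

Theorem 3.1 and (A.6) now imply $\widehat u_2=u_2^\circ+o_p(\varepsilon^{1/2})$. By induction, $\langle\widehat\beta_l,\beta_m\rangle=\xi_{lm}+o_p(\varepsilon^{1/2})$ for $l<m$. Since $\widehat\beta_m=\beta_m+\widehat u+O_p(\varepsilon)$, (A.5) gives (3.1). $\square$

### A.3 Proof of Theorem 3.2: necessity

Clearly (b) implies (c). Suppose that (c) holds and **D** fails, and take $m=1$. Pass to a subsequence and relabel the samples. For the first sample, $\Gamma$ then has a spectral subspace $\mathcal E_0$ on which its norm is at most $C\varepsilon$ and its trace is at least $cn\varepsilon$. We shall construct a direction with a larger index than $\widehat\beta_1$.

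**Step 1: separating the linear term.** In each sample, put $b=R\psi'(Y)$, $\bar b=b/\|b\|$ and $\zeta=W^{\mathrm T}\bar b$. The vector $\zeta$ is $N(0,\Gamma)$ and independent of $(R,Z)$. Take an independent copy $\widetilde\zeta$ and set $\widetilde W=W+\bar b(\widetilde\zeta-\zeta)^{\mathrm T}$. Then $\widetilde W$ has the law of $W$ and is independent of $(R,Z,\zeta)$. Also,
$$Wu=\widetilde Wu+\bar b\{\langle\zeta,u\rangle-\langle\bar b,\widetilde Wu\rangle\}.$$
Since $\|b\|^2/n\to v_i>0$, it follows that
$$Y(u)=Y+a_uR^2\psi'(Y)+R\widetilde Wu,\qquad a_u=O_p(\varepsilon^{1/2}\|u\|). \tag{A.9}$$

Moreover, $\ell(Wu)=n^{-1}\|b\|\langle\zeta,u\rangle$. Thus $\xi_1=\Omega_1^{-1}\Delta_1$ depends on the data only through the $\zeta_i$ and the $\|b_i\|$. Replace each $\|b_i\|$ by $(n_iv_i)^{1/2}$ and call the result $u^*$. It is a function of $\zeta_1,\dots,\zeta_k$, and $u^*=\xi_1+o_p(\varepsilon^{1/2})$. For $u=O_p(\varepsilon^{1/2})$, (A.6) becomes
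$$J(u)=J_0-\langle u-u^*,\Omega_1(u-u^*)\rangle+\sum_iw_i\operatorname{rem}_i(u)+o_p(\varepsilon). \tag{A.10}$$

**Step 2: the index near $u^*$.** For $|a|\le\varepsilon^{3/4}$ and $0\le\sigma\le\varepsilon^{1/4}$, consider
$$S=Y+aR^21\{R\le\varepsilon^{-1/4}\}\psi'(Y)+\sigma RH. \tag{A.11}$$
The second term defines a change of variable that tends to the identity uniformly, together with its derivative. Let $\varphi_R$ be the $N(0,R^2)$ density. Given its own radial variable $R$, a coordinate of $S$ has a density that is at most $2\varphi_R(0)$ and tends to $\varphi_R$, uniformly in its argument and in $(a,\sigma)$. By dominated convergence, its unconditional density tends to $F'$ uniformly and in $L^1$.

We claim the following for any one sample.

> If $u^\circ=O_p(\varepsilon^{1/2})$ is independent of that sample's $(R,Z,\widetilde W)$, and $u=u^\circ+o_p(\varepsilon^{1/2})$, then $\operatorname{rem}(u)=o_p(\varepsilon)$.

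To see this, make three changes in (A.9). Truncate $R^2$ as in (A.11), and round $a_u$ to a multiple of $n^{-2}$. Then replace $\widetilde Wu$ by $\widetilde W(u^\circ+u_0)$, with $u_0$ in the net given by the second case of Lemma A.8. The total change is $o_p(\varepsilon)$ in $|\cdot|_1$.

Given $u^\circ$, the resulting $e^{o(n)}$ vectors have laws of the form (A.11). The argument at the end of Section A.2 therefore applies and proves the claim.

By (c), $\widehat u=u^*+o_p(\varepsilon^{1/2})$. The claim and (A.10) give
$$J(\widehat u)=J_0+o_p(\varepsilon). \tag{A.12}$$

**Step 3: a competing direction.** We work in the first sample. Let $\mathcal G$ be generated by $R$, $Z$, $\widetilde Wu^*$ and $\zeta_1,\dots,\zeta_k$. Both $y=Y(u^*)$ and $t(u^*)$ are $\mathcal G$–measurable.

Let $\mathcal E$ be the subspace of $\mathcal E_0$ orthogonal to $\zeta$ and $\Gamma u^*$, and let $\Gamma_{\mathcal E}$ be the compression of $\Gamma$ to it. Then $\|\Gamma_{\mathcal E}\|\le C\varepsilon$ and $\operatorname{tr}\Gamma_{\mathcal E}\ge cn\varepsilon$. Given $\mathcal G$, the restriction $X$ of $\widetilde W$ to $\mathcal E$ has independent $N(0,\Gamma_{\mathcal E})$ rows.

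Take constants $\vartheta,\eta\in(0,1/2)$, on which the constants $c,C$ below do not depend. Since $t(u^*)\to1$, with probability tending to one there is a $\mathcal G$–measurable
$$\omega\in[(\eta\varepsilon)^{-1},(\eta\varepsilon)^{-1}+7]\qquad\text{with}\qquad\sin\{\omega t(u^*)\}=-1 .$$
Define
$$x=\frac{\sin(\omega y)}R,\qquad u'=\frac{\vartheta}{\omega\operatorname{tr}\Gamma_{\mathcal E}}X^{\mathrm T}x .$$
With probability tending to one, $\|x\|^2\le Cn$, because $\mathrm ER^{-2}<\infty$.

Given $\mathcal G$, the vector $\zeta'=X^{\mathrm T}x/\|x\|$ is $N(0,\Gamma_{\mathcal E})$. Hence $\|\zeta'\|^2=\{1+o_p(1)\}\operatorname{tr}\Gamma_{\mathcal E}$. If $\Pi$ is the projection on $x^\perp$, then $\Pi X$ is conditionally independent of $\zeta'$. On an enlarged space we can therefore write
$$Xu'=\{1+o_p(1)\}\frac\vartheta\omega x+\sigma'\,\Pi H',\qquad \sigma'=\frac{\vartheta\|x\|\,\|\Gamma_{\mathcal E}^{1/2}\zeta'\|}{\omega\operatorname{tr}\Gamma_{\mathcal E}},$$
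where the $o_p(1)$ term is a scalar and $H'$ is standard normal and independent of $(\mathcal G,\zeta')$. With probability tending to one,
$$\omega\sigma'\le C\vartheta,\qquad\|u'\|^2\le\frac{C\vartheta^2}{\omega^2\varepsilon}\le\frac{C\eta\vartheta^2}\omega. \tag{A.13}$$
By the choice of $\mathcal E$,
$$Wu'=Xu'-\bar b\langle\bar b,Xu'\rangle,\qquad t(u^*+u')=t(u^*)+\tfrac12\sigma(u')^2=t(u^*)+o_p(\varepsilon).$$

As in Step 2, $|y-S|_1=o_p(\varepsilon)$, where $S$ is the vector (A.11) with $\sigma H=\widetilde Wu^*$ and $a$ equal to $a_{u^*}$ rounded to a multiple of $n^{-2}$. It follows that
$$n^{-1}\langle b,x\rangle=\mathbb P_n\{\psi'(S)\sin(\omega S)\}+o_p(1)=o_p(1).$$
For the last equality, condition on $u^*$, round $\omega$ in the same way, and apply Hoeffding's inequality to the polynomially many values of $(a,\omega)$. The expectations tend to zero by the $L^1$ convergence in Step 2 and the Riemann–Lebesgue lemma.

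Consequently $|Wu'-(\vartheta/\omega)x-\sigma'H'|_2=o_p(\varepsilon)$. So $Y(u^*+u')$ is within $o_p(\varepsilon)$ in $|\cdot|_1$ of
$$y^0=S+\frac\vartheta\omega\sin(\omega S)+\sigma'RH', \tag{A.14}$$
where $\omega$ and $\sigma'$ may also be rounded to multiples of $n^{-2}$. Given $u^*$, the possible parameter values define polynomially many vectors (A.14). Each has i.i.d. coordinates with density at most $b_0$, so Lemma A.7 applies.

**Step 4: the gain.** We compute $\mathrm EV_L(y^0,t)$ for fixed parameter values. All errors below are uniform in these values.

The inverse of $z\mapsto z+\vartheta\sin z$ has a smooth, even, $2\pi$–periodic derivative $\sum_{l\in\mathbb Z}c_le^{\mathrm ilz}$, which equals $1-\vartheta\cos z+O(\vartheta^2)$. Thus the $c_l$ are real and absolutely summable, and
$$c_0=1,\qquad c_1^2=\vartheta^2/4+O(\vartheta^3),\qquad\sum_{l\ge2}c_l^2=O(\vartheta^4).$$
Given $R$, change variables and convolve with $N(0,\sigma'^2R^2)$. Then average over $R$, using the bounds of Step 2. Uniformly in $z$, the density of a coordinate of $y^0$ is
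$$\sum_lc_l\,p_l(z)e^{\mathrm il\omega z}+o(1),\qquad p_l(z)=\mathrm E\{\varphi_R(z)e^{-(l\omega\sigma'R)^2/2}\}.$$
The $p_l$ are even, unimodal and uniformly Lipschitz, and $0\le p_l\le F'$.

In the density of the difference of two coordinates, terms with unequal frequencies are $O(1/\omega)$, by integration by parts. Put $k_l=2p_l*p_l\le K'$. The distance between two coordinates then has density
$$\sum_lc_l^2k_l(z)\cos(l\omega z)+o(1).$$
Let $\widehat w(z)=\int w(x)\cos(zx)\,dx$. Since $d\phi_L=L^{-1}w(z/L)\,dz-\delta_0$, another integration by parts gives, as $t\to1$,
$$\mathrm EV_L(y^0,t)=\frac2\omega\sum_{l\ge1}\frac{c_l^2k_l(1)}l\sin(l\omega t)\{1-\widehat w(Ll\omega\varepsilon)\}+o(\varepsilon).$$

By (A.13), $k_1(1)\ge\kappa/2$ when $\vartheta$ is small. For all large $L$ we have $|\widehat w(L\omega\varepsilon)|\le1/2$. Take
$$t=t(u^*)+\frac{\vartheta^2}{50\omega},$$
so that $\sin(\omega t)\le-1/2$. For small $\vartheta$, the term $l=1$ is at most $-\kappa\vartheta^2/(20\omega)$, and the others sum to at most $C\vartheta^4/\omega$. We can thus fix $\vartheta$, independently of $\eta$ and $L$, so that Lemma A.7 gives
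$$V_L(Y(u^*+u'),t)\le-\frac{\kappa\vartheta^2}{25\omega}+o_p(\varepsilon).$$

Add the expansion of $U_L$ from Lemma A.6 and let $L\to\infty$. With probability tending to one, $U(Y(u^*+u'),t)<\alpha_n$. Hence
$$\operatorname{rem}_1(u^*+u')\ge\frac{\vartheta^2}{50\omega}-o_p(\varepsilon).$$
For $i\ge2$, the vector $u^*+u'$ is independent of the variables $(R,Z,\widetilde W)$ of sample $i$. By Step 2, $\operatorname{rem}_i(u^*+u')=o_p(\varepsilon)$. Now (A.10), (A.12) and (A.13) yield
$$J(u^*+u')-J(\widehat u)\ge(c-C\eta)\frac{\vartheta^2}\omega-o_p(\varepsilon).$$
Since $1/\omega\sim\eta\varepsilon$, for small $\eta$ the right side is positive with probability tending to one. This contradicts the definition of $\widehat\beta_1$. $\square$

### A.4 Proofs of Corollary 3.1 and Theorem 3.3

*Proof of Corollary 3.1.* (i) Given the $R_{ij}$ and $z_{ijm}$, the $\xi_{ml}$ with $l>m$ are independent centered normal variables. Their variances are $\{1+o_p(1)\}\varsigma_{ml}/N$, uniformly in $l$. The $\varsigma_{ml}$ are bounded and their sum is of exact order $T$, while $\xi_{lm}=O_p(N^{-1/2})$ for $l<m$. Chebyshev's inequality and (3.1) give the result.

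(ii) Condition **D** is immediate if $p=o(N)$. Suppose that $p\ge2\gamma N$ along a subsequence. The eigenvalues ranked beyond $\gamma N$ then carry a fixed fraction of $\sum_i\sum_{l>q}\lambda_{il}$. This sum is of exact order $T$, so **D** fails. Apply Theorem 3.2. $\square$

*Proof of Theorem 3.3.* Redefine $U(y,t)=\mathbb P_n\chi(y/t)$ and $\alpha_n=\alpha$. The function $U$ is continuous, and non–decreasing in $t$.

For $t\ge\theta>0$ we have $|U(y+d,t)-U(y,t)|\le C|d|_1/\theta$, and $U(RH,\cdot)\to K$ uniformly. Apply Lemma A.1 with $\Sigma_i$ in place of $\Gamma$. It shows that $U$, evaluated at the centered projections on $a$, is within $o_p(1)$ of $K(t/\langle a,\Sigma_ia\rangle^{1/2})$, uniformly for $t\ge\theta$ and $\|a\|\le1$. This gives Lemma A.5(i).

The expansion of $t_0$ and (A.1) follow as before, with $D=0$ and with $\chi(y/t)$ in place of $2\pi(y,t)$.

Let $\|u\|\le\delta_n$, $\sigma=\sigma(u)$, $|t-t_0|\le\delta_n$ and $|e|_2\le A\varepsilon^{1/2}\|u\|$. The mean value theorem gives
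$$U(y_\sigma+Re,t)-U(y_\sigma,t)=-\kappa\ell(e)+\mathbb P_n(\Xi Re),$$
where
$$|\Xi|\le C\min(1,|y_\sigma-Y|+|Re|+|t-1|).$$
The vector $\Xi$ is bounded and $|\Xi|_1=o_p(1)$. Since $|R|_\nu=O_p(1)$, we get $|\Xi R|_2=o_p(1)$. The last term is therefore $o_p(\varepsilon^{1/2}\|u\|)$. By Lemma A.1,
$$U(Y(u),t)=\alpha+\kappa\{t-t(u)\}+o_p(\varepsilon+\|u\|^2+|t-t_0|).$$
Hence $\operatorname{rem}(u)=o_p(\varepsilon+\|u\|^2)$. The proof of Theorem 3.1 and the last paragraph of Section A.2 now apply unchanged. $\square$
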